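# Kernel Random Matrices Without Sparsity: Which Entry-Wise Functions of a Covariance Matrix Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which functions $f$ the matrix $f(\Sigma)$, with $f$ applied entry-wise, can be estimated in operator norm from $n$ Gaussian vectors of dimension $p$, when the covariance $\Sigma$ is only assumed to have bounded norm. For $p/n\to\gamma\in(0,\infty)$ and continuous $f$, we prove that this is possible if and only if $f'(0)=0$ and the third differences of $f$ satisfy $\Delta_h^3f(t)=o(t^2+h^2\log(1/h))$. For homogeneous kernels we obtain minimax rates and the exact order of the sample complexity. Estimating $\Sigma$ takes $p$ samples, whereas its entry-wise absolute value takes $p^2/\log p$, its signed square $p/\log p$, its square $\sqrt p$, and any higher power $\log p$.

## 1 Introduction

The covariance matrix is the input of principal component analysis (PCA) and of most methods that build a network from correlations. Given a data matrix $Y\in\mathbb R^{p\times n}$ with independent $\mathcal N(0,\Sigma)$ columns, its usual estimate is $\hat C=YY^\top/n$. When $p$ is comparable to $n$, neither $\hat C$ nor any other estimator is uniformly consistent in operator norm. The standard remedy is to assume sparsity.

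Seddik, Tamaazousti & Couillet (2019) approached sparse PCA through the kernel random matrix $f(\hat C)$. They showed that it is close to $f(\Sigma)$ when $\Sigma$ is sparse, $f$ is $C^3$ and $f'(0)=f''(0)=0$. The matrix being estimated there is $f(\Sigma)$ rather than $\Sigma$. Such matrices are also of interest in their own right: weighted co-expression networks are built from entry-wise powers of absolute correlations (Zhang & Horvath, 2005). The impossibility of estimating a dense $\Sigma$ says nothing about $f(\Sigma)$, which leads to our question.

*For which kernels $f$ can $f(\Sigma)$ be estimated with no sparsity at all, and from how many samples?*

Theorem 1 gives a necessary and sufficient condition, among all continuous kernels, in the proportional regime. It covers the kernels of Seddik et al. It also covers kernels for which $f(\hat C)$ is inconsistent and a different estimator is needed. Theorem 2 treats homogeneous kernels and yields the following sample sizes for a fixed small error.

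| Kernel | Order of the sample size |
|---|---|
| $t$ | $p$ |
| $\lvert t\rvert^\alpha$, $0<\alpha<2$ | $p^{2/\alpha}/\log p$ |
| $t\lvert t\rvert$ | $p/\log p$ |
| $t^2$ | $\sqrt p$ |
| $\lvert t\rvert^\alpha$ or $\mathrm{sign}(t)\lvert t\rvert^\alpha$, $\alpha>2$ | $\log p$ |

Section 2 reviews earlier work and Section 3 collects our tools. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Appendix A contains the complete proofs.

*Notation:* Functions act on matrices entry-wise, and $\odot$ is the Hadamard product. We write $\|M\|$ for the operator norm, $\|M\|_{\max}$ for the largest absolute entry and $\|M\|_{\rm row}$ for the largest Euclidean norm of a row. The entries of $\Sigma$ and $\hat C$ are $\sigma_{ij}$ and $\hat c_{ij}$, and $\rho=\|\hat C-\Sigma\|_{\max}$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $f$ and other fixed parameters, but never on $n$, $p$ or $\Sigma$.

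## 2 Related Work

Three lines of work are relevant. The first applies a kernel to $\hat C$ in order to recover a sparse object. Thresholding estimates sparse covariance matrices at the minimax rate (Bickel & Levina, 2008; El Karoui, 2008; Cai & Zhou, 2012) and recovers sparse spikes (Deshpande & Montanari, 2016). Following Seddik et al. (2019), Feldman, Misiakiewicz & Romanov (2024) found the exact phase transition for general kernels at the critical sparsity. They build on the isotropic theory of Fan & Montanari (2019). All these results assume a sparse or spiked $\Sigma$.

The second concerns Hadamard products. Levina & Vershynin (2012) and Chen, Gittens & Tropp (2012) estimate $M\odot\Sigma$ for a known mask $M$, which is a linear problem. Abou Assaly & Benigni (2025) and Benigni & Zaklani (2026) study limiting spectra of Hadamard products of independent sample covariance matrices.

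The third is the estimation of scalar functionals. The closest work is Fan, Rigollet & Wang (2015), who estimate $\sum_{i\ne j}\sigma_{ij}^2$ and $\max_i\sum_j|\sigma_{ij}|^r$ by thresholding, over $\ell_q$ balls with $q$ smaller than the power being estimated. In Gaussian mean models, non-smooth functionals are treated by estimating an approximant without bias, and lower bounds come from priors with matching moments (Lepski, Nemirovski & Spokoiny, 1999; Cai & Low, 2011; Collier & Comminges, 2019). Zhou & Li (2019) use a Fourier form of the debiasing step. The scale $\sqrt p/n$ is known from the estimation of signal strength in dense regression (Dicker, 2014; Kong & Valiant, 2018).

We borrow the approximation and moment-matching principles from this third line. Here the target is a whole matrix, and the noise is dependent with unknown variances. The constraint on $\|\Sigma\|$ also links the size of the entries to their number, and this link produces the condition in Theorem 1. We know of no earlier characterization or minimax theory for this problem.

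## 3 Preliminaries

### 3.1 Norms of Random Matrices

Let $\mathcal S_p=\{\Sigma:0\preceq\Sigma\preceq I_p\}$. For symmetric $M$ and $\Sigma\in\mathcal S_p$,
$$\|M\|\le\max_i\sum_j|M_{ij}|,\qquad \sum_j|\sigma_{ij}|^q\le\max(1,p^{1-q/2})\quad(q>0).\tag{1}$$
Bernstein's inequality gives $\mathbb P(\rho>x)\le2p^2e^{-cn\min(x,x^2)}$. Together with the standard bound on the norm of a Gaussian matrix, it gives, for fixed $q$ and $n\ge\log p$,
$$(\mathbb E\rho^q)^{1/q}\lesssim\sqrt{\log p/n},\qquad(\mathbb E\|\hat C\|^q)^{1/q}\lesssim1+p/n.\tag{2}$$

**Proposition 1** (Known Inequalities).

(a) (Pisier, 1986, Theorem 2.2.) *If $Y,Y'$ are i.i.d. centered Gaussian and $G$ is a $C^1$ matrix-valued map with polynomially bounded derivative, then $\mathbb E\|G(Y)-\mathbb EG(Y)\|\le\frac\pi2\mathbb E\|DG(Y)[Y']\|$.*

(b) (Bandeira & van Handel, 2016, Theorem 3.1.) *If $M$ is a symmetric $p\times p$ matrix and $\Xi$ has i.i.d. $\mathcal N(0,1)$ entries, then $\mathbb E\|M\odot\Xi\|\lesssim\|M\|_{\rm row}+\|M\|_{\max}\sqrt{\log p}$.*

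(c) (Ibid., Corollary 3.12.) *Let $X$ be a symmetric $s\times s$ matrix whose upper entries are independent, symmetrically distributed and bounded by $r$. If $\max_i\sum_j\mathbb EX_{ij}^2\le V$, then $\mathbb P(\|X\|\ge3\sqrt V+x)\le se^{-cx^2/r^2}$.*

(d) (Bandeira, Boedihardjo & van Handel, 2023, (1.2), (1.11) and Remark 2.6.) *For a centered Gaussian $p\times p$ matrix $W$, let $\sigma(W)^2=\max(\|\mathbb EWW^\top\|,\|\mathbb EW^\top W\|)$, and let $v(W)^2$ be the norm of the covariance matrix of its entries. Then*
$$\mathbb E\|W\|\lesssim\min\{\sigma(W)\sqrt{\log p},\ \sigma(W)+v(W)(\log p)^{3/2}\}.$$

### 3.2 Admissible Kernels

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\phi$ be the Schwartz function whose Fourier transform is $\chi$. It has integral $1$, and all its higher moments vanish. For a Schwartz function $m$, write $m_h(x)=m(x/h)/h$.

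We use the weight
$$w_h(t)=t^2+h^2\log(2+1/h).$$
It satisfies $w_h(t+hx)\lesssim(1+x^2)w_h(t)$ and $w_{|x|h}\le(1+x^2)w_h$. Hence, for fixed Schwartz $m$ and $k\ge0$,
$$|g|\le w_h\quad\Longrightarrow\quad|(g*m_h)^{(k)}|\lesssim h^{-k}w_h.\tag{3}$$

**Definition 1** (Admissible Kernel). *Let $\Delta_h^3f(t)=f(t+3h)-3f(t+2h)+3f(t+h)-f(t)$. A continuous $f:\mathbb R\to\mathbb R$ is admissible if $f'(0)$ exists and equals $0$, and*
$$\lim_{h\downarrow0}\ \sup_{|t|\le1}\frac{|\Delta_h^3f(t)|}{w_h(t)}=0.\tag{4}$$

By uniform continuity, admissibility depends only on the behavior of $f$ near $0$.

## 4 Main Results

We first treat general kernels in the proportional regime, then homogeneous kernels for general $n$ and $p$.

### 4.1 General Setting and Main Results

The minimax risk is
$$R_{n,p}(f)=\inf_{\hat T}\ \sup_{\Sigma\in\mathcal S_p}\mathbb E\|\hat T(Y)-f(\Sigma)\|,$$
where the infimum runs over all estimators. By rescaling, any other fixed bound on $\|\Sigma\|$ leads to the same results.

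**Assumption A1.** As $n\to\infty$, $p=p_n$ satisfies $p/n\to\gamma\in(0,\infty)$.

An elementary observation already removes sparsity from the consistency theorem of Seddik et al.

**Proposition 2** (Plug-In Estimator). *Assume A1. If $f$ is continuous and $f(t)-f(0)=o(t^2)$, then $\|f(\hat C)-f(\Sigma)\|\to0$ in probability, uniformly on $\mathcal S_p$. If $f$ is $C^3$ with $f'(0)=f''(0)=0$, the error is $O_{\mathbb P}(\sqrt{\log p/n})$.*

*Proof.* Choose a constant $K\ge1$ such that $\|\hat C\|\le K$ with probability tending to one. Let $\mu(r)$ be the supremum of $|f(x)-f(y)|/(x^2+y^2)$ over $x,y\in[-K,K]$ with $0<|x-y|\le r$. As $r\to0$, we have $\mu(r)\to0$ in the first case and $\mu(r)\lesssim r$ in the second. On the event $\|\hat C\|\le K$, (1) bounds the error by $\mu(\rho)\max_i\sum_j(\hat c_{ij}^2+\sigma_{ij}^2)\le2K^2\mu(\rho)$. ∎

The plug-in estimator fails for $f(t)=t^2$, since at $\Sigma=I_p$ every row of its bias sums to $(p+1)/n$. Other estimators go further, and our main result says exactly how far.

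**Theorem 1** (Estimable Kernels). *Assume A1 and let $f$ be continuous. Then $R_{n,p}(f)\to0$ if and only if $f$ is admissible.*

*Sketch of Proof of Theorem 1.* Each entry of $\hat C$ has noise of order $n^{-1/2}$, but the operator norm averages over many entries. This allows the noise to be deconvolved down to the finer scale
$$h=(\delta n\log p)^{-1/2},\qquad\delta\in(0,1/50]\text{ fixed}.\tag{5}$$
For $v\in[0,2]$, let $\psi^v$ have Fourier transform $\chi(\xi)\exp(v\xi^2/(2nh^2))$. The exponential is at most $p^{4\delta}$ on the support of $\chi$, so each Schwartz seminorm of $\psi^v$ is $O(p^{5\delta})$. For a continuous $u$ of polynomial growth, set $u^{[v]}=u*\psi^v_h$ and define the *deconvolved kernel matrix*
$$\hat T[u]_{ij}=u^{[\hat v_{ij}]}(\hat c_{ij}),\qquad\hat v_{ij}=\min(2,\ \hat c_{ii}\hat c_{jj}+\hat c_{ij}^2).\tag{6}$$

**Lemma 1** (An Upper Bound). *Let $n\ge\log p$, $\Sigma\in\mathcal S_p$ and $D_k(t)=\sup_{v\in[0,2]}|(u^{[v]})^{(k)}(t)|$. Then $\mathbb E\|\hat T[u]-(u*\phi_h)(\Sigma)\|\lesssim T_1+T_2+T_3$, where*
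$$T_1=\frac1{\sqrt n}\,\mathbb E\Big[\|\hat C\|^{1/2}\big(\|D_1(\hat C)\|_{\rm row}+\|D_1(\hat C)\|_{\max}\sqrt{\log p}\big)\Big],$$
$$T_2=\frac1n\,\mathbb E\Big[\rho\max_i\sum_jD_2(\hat c_{ij})\Big],\qquad T_3=\frac p{n^2}\|D_3\|_\infty.$$

Conversely, no estimator resolves much finer scales. In the next lemma $h$ is a free parameter.

**Lemma 2** (A Lower Bound). *There are absolute constants $c_0,c>0$ with the following property. Let $s\in[2,p]$ be a power of two, and let $t\in\mathbb R$ and $h>0$ satisfy $s(t^2+h^2)\le c_0$ and $nh^2\log s\le c_0$. Put $r=\sqrt h$. Then, for every continuous $f$,*
$$R_{n,p}(f)\ge cs\Big|\int_{-r}^r\big(f(t+x)-f(t)\big)\phi_h(x)\,dx\Big|-\omega,$$
*where $\omega^2=\int_{-r}^r(f(t+x)-f(t))^2|\phi_h(x)|\,dx$.*

A row of $\Sigma$ can hold about $\min(p,t^{-2})$ entries of size $t$. Under A1 and (5), this number is of order $1/w_h(t)$. The two lemmas thus lead to the condition $f*\phi_h-f=o(w_h)$, which is equivalent to (4). The full proof is in Section A.4.

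### 4.2 Special Case: Homogeneous Kernels

A kernel is homogeneous of degree $\alpha>0$ if $f(t)=a_+\max(t,0)^\alpha+a_-\max(-t,0)^\alpha$ with $(a_+,a_-)\ne(0,0)$. Assumption A1 is no longer imposed.

**Theorem 2** (Minimax Rates). *Let $f$ be homogeneous of degree $\alpha$, and let $p\ge p_0(f)$.*

(i) *If $f$ is not a polynomial and $n\ge p/\log p$, then*
$$R_{n,p}(f)\asymp\frac p{(n\log p)^{\alpha/2}}+\sqrt{\frac{p^{2-\alpha}+\log p}n}.\tag{7}$$
*If $f$ is not a polynomial, $\alpha\le2$ and $n<p/\log p$, then $R_{n,p}(f)\asymp p^{1-\alpha/2}$.*

(ii) *If $f(t)=t^2$, then for all $n$,*
$$R_{n,p}(f)\asymp\min\Big\{1,\ \frac{\sqrt p}n+\sqrt{\frac{\log p}n}\Big\}.$$

(iii) *If $\alpha>2$ and $\epsilon_{n,p}=\min(1,\sqrt{\log p/n})$, then $\epsilon_{n,p}\lesssim R_{n,p}(f)\lesssim\epsilon_{n,p}^{\min(1,\alpha-2)}$ for all $n$.*

*Proof.* See Section A.5. ∎

**Corollary 1** (Sample Complexity). *Let $f$ be homogeneous of degree $\alpha$ and fix $0<\varepsilon<\varepsilon_0(f)$. As $p\to\infty$, the least $n$ with $R_{n,p}(f)\le\varepsilon$ has order*

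- *$p$ if $f$ is linear;*
- *$\sqrt p$ if $f$ is a multiple of $t^2$;*
- *$p^{2/\alpha}/\log p$ for every other $f$ with $\alpha\le2$;*
- *$\log p$ if $\alpha>2$.*

**Remark 1.** Under A1, a non-polynomial homogeneous kernel is estimable exactly when $\alpha\ge2$. It has the rate $\sqrt{\log p/n}$ of Proposition 2 exactly when $\alpha\ge3$. The signed square $t|t|$ has rate $1/\log n$, although its entries have the same magnitudes as those of $t^2$.

## 5 Examples

We apply Theorem 1 to kernels specified near $0$ and extended continuously. Below, $t$ ranges over a small fixed neighborhood of $0$.

*Kernels with a Lipschitz derivative.* Here $\Delta_h^3f=O(h^2)$, so $f$ is estimable if and only if $f'(0)=0$. The condition $f''(0)=0$ can therefore be dropped once the estimator is allowed to differ from $f(\hat C)$.

*Logarithmic corrections.* For $f(t)=t|t|\log^\beta(1/|t|)$ with $\beta\ge0$, the largest third difference has order $h^2\log^\beta(1/h)$, and this order is reached at $t=-h$. So $f$ is estimable if and only if $\beta<1$. For $f(t)=t^2\log^\beta(1/|t|)$ with $\beta\ge1$, the leading term cancels. The order is then $h^2\log^{\beta-1}(1/h)$, reached at $t=0$, and $f$ is estimable if and only if $\beta<2$. Both computations use rescaling for $|t|\le6h$ and a bound on $f'''$ elsewhere.

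*Oscillation.* For $f(t)=t^2\sin(1/t)$, take $1/t\in\pi/2+2\pi\mathbb N$ and $h=\pi t^2$. Then $\Delta_h^3f(t)/w_h(t)\to-8$. This kernel is not estimable, although it is smaller in absolute value than $t^2$.

## 6 Conclusion

Suitable entry-wise functions of a covariance matrix can be estimated under a norm bound alone. In the proportional regime, they are exactly the admissible ones. For homogeneous kernels, the sample complexity jumps at degree two, where the square is exceptional. Our results assume Gaussian data. They also leave open the exact rate for $2<\alpha<3$ and $n<p/\log p$, where we only prove the bounds of Theorem 2(iii).

## A Proofs

### A.1 Proof of Lemma 1

Let $v_{ij}=\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2\le2$, which is the variance of $Y_{i1}Y_{j1}$. Put $g_{ij}=u^{[v_{ij}]}$ and $G_{ij}=g_{ij}(\hat c_{ij})$. From the Fourier transform of $\psi^v_h$, with $N\sim\mathcal N(0,1)$,
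$$\partial_vu^{[v]}=-\frac1{2n}(u^{[v]})'',\qquad\mathbb E\,u^{[v]}\big(t+\sqrt{v/n}\,N\big)=(u*\phi_h)(t).\tag{8}$$

*Estimated variances.* We have $|\hat v_{ij}-v_{ij}|\le\min(2,4\rho+2\rho^2)\le6\rho$. The first identity in (8) and the row-sum bound (1) give $\mathbb E\|\hat T[u]-G\|\lesssim T_2$.

*Bias.* The variable $\hat c_{ij}-\sigma_{ij}$ is a sum of $n$ independent centered terms, each with variance $v_{ij}/n^2$ and third absolute moment $O(n^{-3})$. Replace them one at a time by Gaussians of the same variance. By Taylor's formula and the second identity in (8),
$$|\mathbb EG_{ij}-(u*\phi_h)(\sigma_{ij})|\lesssim n^{-2}\|D_3\|_\infty.$$
The bias therefore has norm $\lesssim T_3$.

*Fluctuations.* Let $M_{ij}=g_{ij}'(\hat c_{ij})$. Then $DG(Y)[Y']=M\odot(Y'Y^\top+YY'^\top)/n$, and the two terms are transposes of each other. Add to $Y'$ independent $\mathcal N(0,I_p-\Sigma)$ columns, to obtain a standard Gaussian matrix $\Gamma$. Proposition 1(a) and Jensen's inequality give
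$$\mathbb E\|G-\mathbb EG\|\le\pi\,\mathbb E\|M\odot(\Gamma Y^\top/n)\|.\tag{9}$$
Given $Y$, the rows of $\Gamma Y^\top/n$ are independent with covariance $\hat C/n\preceq\|\hat C\|I_p/n$. By Jensen's inequality again, we may replace this matrix by $(\|\hat C\|/n)^{1/2}\Xi$. Proposition 1(b) bounds the result by $CT_1$. ∎

The same argument proves (9) for $G=M\odot\hat C$ with any fixed symmetric $M$.

### A.2 Proof of Lemma 2

Taking $c_0$ small makes $h$ and $nh^2$ as small as needed.

**Step 1: two laws for one entry.** Let $\phi_h^\pm$ be the positive and negative parts of $\phi_h$, restricted to $[-r,r]$. Put $Z=\int\phi_h^+$ and $q=\int_{-r}^r\phi_h$. Then $q=1+O(h^6)$ and $1/2\le Z\le\|\phi\|_1$. Define the probability measures
$$\nu_1=\phi_h^+\,dx/Z,\qquad\nu_0=(q\,\delta_0+\phi_h^-\,dx)/Z.$$
They are symmetric, supported in $[-r,r]$, and have variance $O(h^2)$. For continuous $F$,
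$$\int F\,d(\nu_1-\nu_0)=\frac1Z\int_{-r}^r(F(x)-F(0))\phi_h(x)\,dx.\tag{10}$$

**Step 2: the data cannot distinguish the two laws.** Let $\Sigma_0\succeq I_p/4$, let $B=e_ie_j^\top+e_je_i^\top$ with $i\ne j$, and put $\Sigma_z=\Sigma_0+zB$. Let $F(x)$ be the probability of a fixed event when the $n$ samples have covariance $\Sigma_x$. We claim that
$$\Big|\int F\,d(\nu_1-\nu_0)\Big|\lesssim e^{-1/(128nh^2)}+h^6.\tag{11}$$

Take $z=x+\mathrm iy$ with $|x|<1/8$. The matrix $\Sigma_x^{-1/2}B\Sigma_x^{-1/2}$ has two nonzero eigenvalues $\mu_1,\mu_2\in[-8,8]$, and $\Sigma_z$ is invertible. The Gaussian density therefore extends holomorphically in $z$ to this strip. After diagonalization, the integral of its modulus equals
$$\prod_{l=1}^2|1+\mathrm iy\mu_l|^{-1/2}\Big(\mathrm{Re}\,\frac1{1+\mathrm iy\mu_l}\Big)^{-1/2}=\prod_{l=1}^2(1+y^2\mu_l^2)^{1/4}\le e^{32y^2}.$$
Hence $F$ is holomorphic in the strip, with $|F(x+\mathrm iy)|\le e^{32ny^2}$.

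Put $I(a)=\int_{-r}^rF\phi_a$, which tends to $F(0)$ as $a\to0$. On the real line, $\phi_{1/2}-\phi=2\,\mathrm{Re}\,\eta$, where
$$\eta(z)=\frac1{2\pi}\int_1^4(\chi(\xi/2)-\chi(\xi))e^{\mathrm iz\xi}\,d\xi.$$
Integration by parts gives $|\eta(z)|\lesssim(1+|z|)^{-13}e^{-\mathrm{Im}\,z}$ in the closed upper half-plane. For $a=2^{-k}h$ with $k\ge0$,
$$I(a/2)-I(a)=2\,\mathrm{Re}\int_{-r}^rF(z)\eta(z/a)\,\frac{dz}a.$$
Move the contour to the other three sides of the rectangle of height $y_0=1/(64nh)$. For $0\le y\le y_0$ we have $32ny^2\le y/(2a)$, so the integrand is $O(a^{-1}(1+|z|/a)^{-13}e^{-y/(2a)})$. The top side contributes $O(e^{-2^k/(128nh^2)})$. The vertical sides contribute $O((a/r)^{12})=O(2^{-12k}h^6)$. Summing over $k$ bounds $|I(h)-F(0)|$, and (10) gives (11).

**Step 3: two priors.** Let $H$ be the symmetric Sylvester–Hadamard matrix of order $s$. It has entries $\pm1$, norm $\sqrt s$, trace $0$ and entry sum $s$. So exactly $s^2/4$ pairs $i<j$ have $H_{ij}=1$.

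Under prior $b\in\{0,1\}$, let $X$ be symmetric, with independent entries of law $\nu_b$ on these pairs and zeros elsewhere. Padding $H$ and $X$ with zeros, set
$$\Sigma(X)=\tfrac12I_p+tH+X.$$
We have $\|tH\|\le1/8$. Since $sh^2\le c_0$, Proposition 1(c) gives $\mathbb P(\|X\|>1/8)\le se^{-c/h}$. This bound remains valid if each entry has any of the laws $\nu_0,\nu_1,\delta_0$.

Fix a test. Let $\Phi(X)$ be the probability that it outputs $1$ under $\Sigma(X)$, with $\Phi(X)=0$ if $\Sigma(X)\notin\mathcal S_p$. Pass from prior $0$ to prior $1$ one pair at a time. At each step, condition on the matrix $X'$ obtained by setting the current pair to zero. If $\|X'\|\le1/8$, then $\Sigma(X')$ has spectrum in $[1/4,3/4]$, so $\Sigma(X)\in\mathcal S_p$ and (11) applies. Therefore
$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le Cs^2\big(s^{-1/(128c_0)}+h^6+se^{-c/h}\big)\le\tfrac1{10}\tag{12}$$
for small $c_0$, because $2\le s\le h^{-2}$. Likewise $\mathbb P_b(\Sigma(X)\notin\mathcal S_p)\le1/10$.

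**Step 4: the targets differ.** Let $\theta=s^{-1}\sum_{i,j\le s}f(\Sigma(X)_{ij})$, the quadratic form of $f(\Sigma(X))$ at a unit vector. By (10), its two prior means differ by
$$\Delta=\frac s{2Z}\Big|\int_{-r}^r(f(t+x)-f(t))\phi_h(x)\,dx\Big|.$$
Its variance under either prior is at most $\omega^2/Z\le2\omega^2$.

Suppose that $\Delta\ge18\omega$ and that some estimator has risk below $\Delta/40$. Evaluate the same quadratic form on the estimator, and output the index of the nearer prior mean. By Markov's inequality, the estimation error reaches $\Delta/4$ with probability at most $1/10$ on $\mathcal S_p$. By Chebyshev's inequality, the same holds for the deviation of $\theta$ from its mean. Hence $\mathbb E_1\Phi\ge7/10$ and $\mathbb E_0\Phi\le2/10$, contradicting (12). In all cases, $R_{n,p}(f)\ge\Delta/40-\omega$. ∎

### A.3 Two Auxiliary Lemmas

The first lemma is a weighted version of the classical direct and inverse theorems of approximation theory.

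**Lemma 3.** *Let $f$ be continuous with compact support, and let $a(h)=\sup_t|f*\phi_h-f|(t)/w_h(t)$. Then (4) holds if and only if $a(h)\to0$ as $h\to0$. In that case $f'(0)$ exists and, as $t\to0$,*
$$f(t)=f(0)+f'(0)t+O\big(t^2\log^2(1/|t|)\big).\tag{13}$$

*Proof.* Let $d(h)=\sup_{t\in\mathbb R}|\Delta_h^3f(t)|/w_h(t)$. By uniform continuity, (4) is equivalent to $d(h)\to0$. If $a$ or $d$ tends to zero at $0$, it is bounded on $(0,\infty)$.

Assume $d(h)\to0$. Let $S_hf(t)$ be one sixth of the expected central fourth difference of $f$ at $t$ with step $h|N|$, where $N\sim\mathcal N(0,1)$. A fourth difference is a difference of two third differences. By dominated convergence,
$$|S_hf|\lesssim\mathbb E[d(h|N|)(1+N^2)]\,w_h=o(1)\,w_h.$$
The operator $S_h$ has Fourier multiplier $k(h\xi)$, where
$$k(\xi)=\tfrac16\mathbb E(2-2\cos N\xi)^2=1-\tfrac43e^{-\xi^2/2}+\tfrac13e^{-2\xi^2}.$$
Since $k>0$ away from $0$, the function $(1-\chi)/k-1$ is the Fourier transform of a Schwartz function $m$. Thus $f-f*\phi_h=S_hf+(S_hf)*m_h$, and (3) gives $a(h)\to0$.

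Now assume $a(h)\to0$. Write $g_h=f*\phi_h$ and $b_h=g_h-g_{2h}$. Then $|b_h|\le e(h)w_h$ with $e(h)=a(h)+5a(2h)$. Since $b_h=b_h*\phi_{h/2}$, (3) gives
$$|b_h^{(k)}|\lesssim e(h)h^{-k}w_h.\tag{14}$$
Decompose $g_h=\sum_{0\le j<J}b_{2^jh}+g_{2^Jh}$, where $2^Jh\in[1,2)$. The last term has bounded derivatives, so
$$h^3|g_h'''|\lesssim\Big(h+\sum_{j\ge0}2^{-j}e(2^jh)\Big)w_h=o(1)\,w_h.$$
Hence $\Delta_h^3g_h=o(1)w_h$. Also $|\Delta_h^3(f-g_h)|\lesssim a(h)w_h$, so (4) holds.

Finally take $h=2^{-l}$. By (14), $|g_h''|\lesssim l^2$ on $[-h,h]$ and $|b_h'(0)|\lesssim hl$. The latter bound is summable in $l$, so $g_h'(0)=\kappa+O(hl)$ for some $\kappa$. For $h/2<|t|\le h$,
$$f(t)-f(0)=g_h(t)-g_h(0)+O(h^2l)=\kappa t+O(h^2l^2).$$
This is (13). ∎

**Lemma 4.** *For $f$ homogeneous of degree $\alpha$ and $p\ge p_0(f)$,*
$$R_{n,p}(f)\gtrsim\min\Big(1,\sqrt{\frac{\log p}n}\Big)+\frac{p^{1-\alpha/2}}{\sqrt{\max(n,p)}}.$$

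*Proof.* For covariances with spectra in $[1/8,1]$, the Kullback–Leibler divergence between the samples is at most $Cn\|\Sigma-\Sigma'\|_F^2$. Suppose that $K\ge16$ such matrices have pairwise divergences at most $(\log K)/4$ and $\Delta$-separated images under $f$. Then Fano's inequality gives $R_{n,p}(f)\ge\Delta/4$. Choose $\varsigma=\pm1$ with $f(\varsigma)\ne0$.

For the first term, take the matrix with diagonal $1/2$ and entries $\varsigma/8$ on $\lfloor p/2\rfloor$ disjoint pairs. In each hypothesis, change one pair to $\varsigma(1/8+\epsilon)$, where $\epsilon=c\min(1,\sqrt{\log p/n})$. The divergences are $O(c^2\log p)$ and the separation has order $\epsilon$.

For the second term, let $s$ be the largest power of two not exceeding $p$. Let $H$ be as in Section A.2, and let $P$ be the indicator matrix of its off-diagonal entries equal to $1$. Put $t=\varsigma/(8\sqrt s)$ and $\epsilon=c/\sqrt{s\max(n,s)}$. Choose exponentially many (in $s$) vectors $z\in\{\pm1\}^s$ with pairwise $|z^\top z'|\le s/2$, and set
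$$\Sigma_z=\tfrac12I_p+tH+\epsilon\,P\odot zz^\top.$$
For small $c$, the spectra lie in $[1/8,1]$ and the divergences are $O(c^2s)$. Moreover
$$f(\Sigma_z)-f(\Sigma_{z'})=\tfrac12\big(f(t+\epsilon)-f(t-\epsilon)\big)\,P\odot(zz^\top-z'z'^\top).$$
We have $\|P-\frac12\mathbf 1\mathbf 1^\top\|\le\sqrt s/2+1$ and $\|zz^\top-z'z'^\top\|\ge s\sqrt3/2$. Hadamard multiplication by $zz^\top$ preserves norms. The separation is therefore $\gtrsim\epsilon|t|^{\alpha-1}s$, which has the stated order. ∎

### A.4 Proof of Theorem 1

Subtract $f(0)$ and multiply by a cutoff equal to $1$ on $[-2,2]$. This changes neither the risk nor admissibility. We may thus assume that $f(0)=0$ and that $f$ has compact support.

**Sufficiency.** By Lemma 3, $a(h)\to0$ and $|f(t)|\lesssim t^2\log^2(2+1/|t|)$ on $\mathbb R$. Take $\delta=1/50$ in (5). Let $\tau=n^{-2/5}$, $\chi^\tau=\chi(\cdot/\tau)$ and
$$u=(f*\phi_{4h})\cdot(\chi^\tau*\phi_{4h}),\qquad\bar f=f\cdot(1-\chi^\tau).$$
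We show that $\hat T[u]+\bar f(\hat C)$ is uniformly consistent.

*Small entries.* The Fourier transform of $u$ is supported in $[-1/h,1/h]$, so $u*\phi_h=u$. Taylor's formula and the vanishing moments of $\phi$ give $\|\chi^\tau*\phi_{4h}-\chi^\tau\|_\infty\lesssim(h/\tau)^{20}\lesssim n^{-2}$. Hence
$$|u-f\chi^\tau|(t)\le a(4h)w_{4h}(t)\chi^\tau(t)+Cn^{-2}=o(1)\,(t^2+1/n).$$
By (1), $\|u(\Sigma)-(f\chi^\tau)(\Sigma)\|=o(1)$.

The same estimate gives $\|u\|_\infty\lesssim\tau^2\log^2n$, and so $\|D_k\|_\infty\lesssim p^{1/10}h^{-k}\tau^2\log^2n$. By (2) and A1,
$$T_1+T_2+T_3\lesssim\|D_1\|_\infty+\sqrt{\frac{\log n}n}\,\|D_2\|_\infty+\frac{\|D_3\|_\infty}n\lesssim n^{-1/5}\log^4n.$$
Lemma 1 now yields $\mathbb E\|\hat T[u]-(f\chi^\tau)(\Sigma)\|=o(1)$.

*Large entries.* Let $\rho_0=n^{-0.49}$ and $\ell=n^{-0.45}$. We claim that, uniformly in $|t|\le1$ and $|x|\le\rho_0$,
$$|\bar f(t+x)-\bar f(t)|\le o(1)\,t^2.\tag{15}$$
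If $|t|\le\tau/2$, both values vanish for large $n$. Otherwise $w_\ell\lesssim t^2$ on $[t-\rho_0,t+\rho_0]$. Since $|f|\lesssim w_\ell\log^2n$ everywhere, (3) gives $|(f*\phi_\ell)'|\lesssim\ell^{-1}w_\ell\log^2n$. Comparing $f$ with $f*\phi_\ell$, we get
$$|f(t+x)-f(t)|\lesssim\big(a(\ell)+\rho_0\ell^{-1}\log^2n\big)t^2.$$
The variation of $\chi^\tau$ adds at most $C\rho_0\tau^{-1}t^2\log^2n$. This proves (15). By (1),
$$\mathbb E\|\bar f(\hat C)-\bar f(\Sigma)\|\le o(1)+2p\|f\|_\infty\mathbb P(\rho>\rho_0)=o(1).$$

**Necessity.** Suppose $R_{n,p_n}(f)\to0$. Given a small $h$, take $n=\lfloor c_0/(3h^2\log(1/h))\rfloor$. Then $p_n\le h^{-2}$, so $nh^2\log p_n\le c_0$. Also $p_n\ge c_1/w_h(0)$ for a constant $c_1\in(0,c_0]$.

If $w_h(t)\le c_1/2$, apply Lemma 2 with $s$ the largest power of two not exceeding $c_1/w_h(t)$. The part of the convolution integral outside $[-r,r]$ is $O(h^6)$, and $w_h(t)\ge h^2$. Therefore
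$$\frac{|f*\phi_h-f|(t)}{w_h(t)}\lesssim R_{n,p_n}(f)+\sup_{|x-y|\le\sqrt h}|f(x)-f(y)|+h^4.$$
If $w_h(t)>c_1/2$, the ratio is at most $2\|f*\phi_h-f\|_\infty/c_1$. Both bounds tend to zero, so $a(h)\to0$.

By Lemma 3, (4) holds and $\kappa=f'(0)$ exists. The kernel $\kappa t-f(t)$ is then admissible. By the sufficiency part and the triangle inequality, the kernel $\kappa t$ has vanishing risk. Lemma 4 with $\alpha=1$ forces $\kappa=0$. ∎

### A.5 Proof of Theorem 2 and Corollary 1

By (1), the zero estimator has risk $\lesssim\max(1,p^{1-\alpha/2})$. We use it whenever the claimed bound has that order.

**Part (iii).** The lower bound is in Lemma 4. The upper bound is the usual thresholding argument (Bickel & Levina, 2008; Fan, Rigollet & Wang, 2015). Let $\tau=K\sqrt{\log p/n}$, which we may assume is at most $1$. Take the constant $K$ so large that $\mathbb P(\rho>\tau)\le p^{-2}$. Put $\hat T_{ij}=f(\hat c_{ij})\mathbb 1\{|\hat c_{ij}|>2\tau\}$.

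Suppose $\rho\le\tau$. A discarded entry has $|\sigma_{ij}|\le3\tau$ and error $\lesssim\tau^{\alpha-2}\sigma_{ij}^2$. A retained entry has $|\sigma_{ij}|\ge\tau$ and error $\lesssim\tau|\sigma_{ij}|^{\alpha-1}\le\tau^{\min(1,\alpha-2)}\sigma_{ij}^2$. Summing over a row gives the claimed bound. When $\rho>\tau$, every entry has error $\lesssim\rho+\rho^\alpha$. By the Cauchy–Schwarz inequality and (2), this event contributes $O(\tau)$ to the risk.

**Part (i), lower bound.** A smooth homogeneous function is a polynomial, so $f$ is not smooth. Since $f*\phi$ is smooth, $(f*\phi-f)(x_0)\ne0$ for some $x_0$.

Apply Lemma 2 with $s\in(p/2,p]$, $h=c/\sqrt{\max(p,n\log p)}$ and $t=hx_0$. By homogeneity, the integral in that lemma equals $h^\alpha((f*\phi-f)(x_0)+o(1))$ as $h\to0$, and $\omega\lesssim h^\alpha$. For large $p$,
$$R_{n,p}(f)\gtrsim p\,\max(p,n\log p)^{-\alpha/2}.$$
This dominates $p^{1-\alpha/2}/\sqrt n$ when $p/\log p\le n\le p$. Lemma 4 supplies the remaining terms of (7).

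**Part (i), upper bound.** Let $n\ge p/\log p$. For $\alpha\ge3$, part (iii) applies. For $\alpha<3$ we use $\hat T[f]$, choosing $\delta$ in (5) so that also $5\delta<\alpha/2-1$ if $\alpha>2$.

Write $f=f\chi+f(1-\chi)$. The first term is bounded with compact support. The second is smooth, with $k$-th derivative $O((1+|x|)^{\alpha-k})$. Hence, for any Schwartz function $\psi$,
$$|(f*\psi)^{(k)}(x)|\le C(\psi)(1+|x|)^{\alpha-k},$$
where $C(\psi)$ is controlled by finitely many seminorms. Taylor's formula for the second term, whose third derivative is bounded, also shows that $f*\phi-f$ is bounded. Rescaling gives
$$\|f*\phi_h-f\|_\infty\lesssim h^\alpha,\quad|(f*\phi_h)'(t)|\lesssim(|t|+h)^{\alpha-1},\quad D_k(t)\lesssim p^{5\delta}(|t|+h)^{\alpha-k}.\tag{16}$$
In particular $\|(f*\phi_h-f)(\Sigma)\|\lesssim ph^\alpha$, which is the first term of (7).

It remains to bound $T_1,T_2,T_3$. Let $\Lambda$ denote any factor bounded by $Cp^{5\delta}(\log p)^C$. We will use
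$$n^{-1/2}\le h\sqrt{\log p},\qquad(\mathbb E\rho^q)^{1/q}\lesssim h\log p,\qquad h\lesssim p^{-1/2},\qquad p/n\le\log p.$$
Terms of size $\Lambda ph^{\alpha+1}$ or $\Lambda\sqrt p\,h^\alpha$ are $o(ph^\alpha)$.

First, (16) gives $T_3\le\Lambda ph^{\alpha+1}$.

Next, $(|\hat c_{ij}|+h)^{\alpha-2}$ is at most $h^{\alpha-2}$ if $\alpha\le2$, and at most $|\sigma_{ij}|^{\alpha-2}+(\rho+h)^{\alpha-2}$ otherwise. By (1),
$$T_2\le\Lambda ph^{\alpha+1}+C\,\mathbb 1_{\alpha>2}\,\frac{p^{5\delta+2-\alpha/2}}n\sqrt{\frac{\log p}n}.$$
The last term is $O(\sqrt{\log p/n})$ by the choice of $\delta$.

Finally, (8) gives $D_1\le|(f*\phi_h)'|+\|D_3\|_\infty/n$. Therefore
$$D_1(\hat c_{ij})\le\Lambda h^{\alpha-1}+C\,\mathbb 1_{\alpha>1}\big(|\sigma_{ij}|^{\alpha-1}+\rho^{\alpha-1}\big),$$
and by (1) and (2),
$$T_1\le\Lambda\sqrt p\,h^\alpha+C\sqrt{1+\frac pn}\,\sqrt{\frac{p^{2-\alpha}+\log p}n}.$$
If $n\ge p$, the last term has the order of the second term of (7). If $p/\log p\le n<p$, it has order $p^{\max(1-\alpha,-1)/2}$ up to logarithmic factors, while $ph^\alpha$ has order $p^{1-\alpha/2}$ up to logarithmic factors. Since $\alpha<3$, it is then negligible. Lemma 1 completes the proof of (i).

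**Part (ii), upper bound.** We may assume $n\ge\sqrt p$. Let $\hat C_1,\hat C_2$ be the sample covariances of two disjoint groups of $m=\lfloor n/2\rfloor$ samples. Put $E_k=\hat C_k-\Sigma$ and $\rho_k=\|E_k\|_{\max}$. The estimator $\hat C_1\odot\hat C_2$ has error
$$\Sigma\odot E_1+\Sigma\odot E_2+E_1\odot E_2.$$
Let $e$ be the expected norm of this error, and let $\zeta=\sqrt{(1+p/n)/n}\le2$.

For a symmetric $M$ independent of the second group, (9) gives $\mathbb E\|M\odot E_2\|\le\pi\mathbb E\|W\|$. Given the data, $W$ has independent Gaussian rows, and row $i$ has covariance $(M_{ij}M_{il}(\hat C_2)_{jl}/m)_{j,l}$. Hence
$$m\,\sigma(W)^2\le\max\big\{(1+\rho_2)\|M\|_{\rm row}^2,\ \|M^2\odot\hat C_2\|\big\},\qquad m\,v(W)^2\le\|M\|_{\max}^2\|\hat C_2\|.$$
Here $M^2$ is the matrix square. Hadamard multiplication by $\hat C_2$ preserves the semidefinite order, by the Schur product theorem.

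For $M=\Sigma$ we have $M^2\preceq I_p$, so $\sigma(W)^2\le(1+\rho_2)/m$. The first bound of Proposition 1(d) gives $\mathbb E\|\Sigma\odot E_k\|\lesssim\sqrt{\log p/n}$.

For $M=E_1$ we have $M^2\preceq2\|\hat C_1\|\hat C_1+2I_p$, so
$$n\,\sigma(W)^2\lesssim(1+\|\hat C_1\|)\big(\|\hat C_1\odot\hat C_2\|+(1+\rho_1)(1+\rho_2)\big).$$
Since $\mathbb E\|\hat C_1\odot\hat C_2\|\le1+e$, the Cauchy–Schwarz inequality gives $\mathbb E\sigma(W)\lesssim\zeta\sqrt{1+e}$. Also $(\log p)^{3/2}\,\mathbb Ev(W)\lesssim\zeta(\log p)^2/\sqrt n\lesssim\zeta$. The second bound of Proposition 1(d) yields
$$e\lesssim\sqrt{\log p/n}+\zeta\sqrt{1+e}.$$
As $e$ is finite and $\zeta\le2$, it follows that $e\lesssim\sqrt{\log p/n}+\sqrt p/n$.

**Part (ii), lower bound.** Now let $m=\lfloor p/2\rfloor$ and $\lambda=\frac1{10}\min(1,\sqrt m/n)$. By Lemma 4, it suffices to prove $R_{n,p}(f)\gtrsim\lambda$.

Draw $z$ uniformly from $\{0,1\}^m$. Given $z$, draw an $m\times m$ matrix $B$ with independent rows $\mathcal N(0,\lambda z_iI_m/m)$. Each observation is $(U,V)/\sqrt3$, padded with a zero if $p$ is odd. Here $U\sim\mathcal N(0,I_m)$, and $V-BU$ is independent Gaussian noise with covariance $\mathrm{diag}(1-\lambda z_i)$. The covariance $\Sigma$ has off-diagonal block $B/3$ and norm at most $(2+\|B\|^2)/3$. The event
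$$\mathcal G=\Big\{\|B\|\le1,\ \ \max_i\Big|\sum_jB_{ij}^2-\lambda z_i\Big|\le\lambda/4\Big\}$$
has probability tending to one as $m\to\infty$, uniformly in $n$. On it, $\Sigma\in\mathcal S_p$.

Let $\mathbf U,\mathbf V$ be the two $m\times n$ data blocks. Given $z$ and $\mathbf U$, the rows of $\mathbf V$ are independent with laws $\mathcal N(0,I_n+z_iA)$, where $A=\lambda(\mathbf U^\top\mathbf U/m-I_n)\succeq-I_n/10$. Changing one $z_i$ from $1$ to $0$ therefore gives a Kullback–Leibler divergence of at most
$$\tfrac12\mathbb E\|A\|_F^2=\frac{\lambda^2n(n+1)}{2m}\le\frac1{100}.$$
By Pinsker's inequality, every estimator of $z_i$ errs with probability at least $0.45$.

Given $\hat T$, set $\hat z_i=1$ if $9\sum_{j\le m}\hat T_{m+i,j}>\lambda/2$, and $\hat z_i=0$ otherwise. Let $\vartheta$ be the fraction of errors. On $\mathcal G$, each error forces the corresponding row sum of the off-diagonal block of $\hat T-\Sigma\odot\Sigma$ to be at least $\lambda/36$ in absolute value. Applying this block to $\mathbf 1/\sqrt m$ gives
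$$\|\hat T-\Sigma\odot\Sigma\|\ge\lambda\sqrt\vartheta/36\ge\lambda\vartheta/36.$$
The worst-case risk is thus at least $\lambda(0.45-\mathbb P(\mathcal G^c))/36\gtrsim\lambda$. ∎

**Corollary 1.** The linear case follows from Lemma 4 and the classical bound $\mathbb E\|\hat C-\Sigma\|\lesssim\sqrt{p/n}$ for $n\ge p$. The square and the case $\alpha>2$ follow from (ii) and (iii).

In the remaining case, (i) shows that the risk is bounded below by a constant for $n<p/\log p$. For larger $n$, the first term of (7) forces $n\gtrsim p^{2/\alpha}/\log p$. At that order the second term of (7) tends to zero, because $\alpha+2/\alpha>2$. A sufficiently large multiple of $p^{2/\alpha}/\log p$ therefore suffices. ∎
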